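\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}

\title{An Exact Worst-Case Guarantee for Semi-supervised Representation Learning with Probabilistic Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case performance of SSRL-PL, the algorithm of Banijamali and Ghodsi that imputes missing labels and then learns a projection by maximizing the Hilbert--Schmidt Independence Criterion (HSIC). Let $\eps$ be the fraction of the $n$ labels that are wrong after imputation. Apart from a factor $n/(n-1)$, the known guarantee bounds the loss in the square root of HSIC by $2(2+\sqrt2)\eps$, and it covers rounded labels only. We prove the bound $\psi(\eps)=2\sqrt2\,\eps(1-\eps)$ for $\eps\le 1/2$, with $\psi=1/\sqrt2$ beyond that point, and we show that it is attained. It holds for rounded and probabilistic labels, any number of classes and any dimensions. The loss in HSIC itself is at most $\psi(\eps)^2/\gamma$, where $\gamma$ is a relative eigengap that can be read from the algorithm's own matrix. The constant here is also optimal, and $\gamma=1$ whenever the target dimension is at least the number of classes minus one. Finally, for inputs with a density in a fixed dimension, we show that the loss with probabilistic labels tends to zero as the labeled set grows, even when the Bayes error is positive.
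\end{abstract}

\section{Introduction}
A simple way to use unlabeled data is to guess the missing labels and run a supervised method on the completed dataset. Some of the guesses will be wrong, so the user needs to know how much they can damage the result. We answer this question exactly for projections learned by maximizing HSIC.

\textbf{Prior Art:} Supervised principal component analysis \cite{barshan} chooses the projection that has the largest HSIC \cite{gretton} with the labels. Its sampling error on fully labeled data is bounded in \cite{ashtiani} and, for a fixed finite feature map, in \cite{yao}. Banijamali and Ghodsi \cite{bg} introduced the semi-supervised version, SSRL-PL. Their main theorem, recalled in (\ref{eq:old}), bounds the loss against the fully supervised solution by a multiple of the error of the imputed labels. We know of no later improvement of that theorem and of no lower bound for it.

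General perturbation results can also be applied to this problem. Drineas and Ipsen \cite{drineas} show that low-rank approximation errors are stable without a spectral gap. Luo, Han and Zhang \cite[Theorem 2]{luo} treat a matrix of rank $p$, and bound the part missed by its perturbed singular subspace by twice a truncated Schatten norm of the perturbation. Rei{\ss} and Wahl \cite[Proposition 2.2]{reiss} bound the excess error of PCA by twice the squared Frobenius norm of the covariance perturbation, divided by the absolute eigengap. The last two results give quadratic bounds under a rank or gap condition on the fully labeled problem, but they do not determine the worst case under label errors. In a different line of work, averages of nearest neighbor imputations are known to be consistent with a fixed number of neighbors \cite{abadie,sharpnack}.

\textbf{Contribution:} We replace the main theorem of \cite{bg} by the exact worst-case curve (Theorems \ref{thm:main} and \ref{thm:sharp}). The new bound is smaller by a factor of at least $1+\sqrt2$ and needs no further assumption. It also covers the probabilistic labels on which the algorithm is based. For the loss in HSIC itself, where \cite{bg} yields a bound linear in the label error, we obtain a quadratic bound with the optimal constant. The proof has two parts: a perturbation inequality in the nuclear norm with constant one, and a geometric inequality for labeled points in a ball. We then combine the first part with classical nearest neighbor arguments to remove the Bayes error from the guarantee (Theorem \ref{thm:stat}). All proofs are in the appendix.

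\section{Background: HSIC of a Projection}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm, i.e.\ the sum of the singular values.

\begin{definition}
Let $X$ be a $d\times n$ data matrix, $Y$ an $n\times C$ label matrix, and $V$ a $d\times p$ matrix with $V^\top V=I$. With $H_n=I-\frac1n\mathbf 1\mathbf 1^\top$, the empirical HSIC between $V^\top X$ and $Y$ under linear kernels is
\begin{equation}\label{eq:f}
f_X(V,Y)=\frac{1}{(n-1)^2}\|V^\top XH_nY\|_F^2 .
\end{equation}
\end{definition}

By Ky Fan's maximum principle, $V$ maximizes (\ref{eq:f}) if and only if its range is spanned by eigenvectors of $XH_nYY^\top H_nX^\top$ belonging to the $p$ largest eigenvalues. We assume $C\ge2$ and $1\le p<d$ throughout, since otherwise every $V$ is optimal.

\section{Algorithm}
We recall SSRL-PL from \cite{bg}. The columns $\x_1,\dots,\x_n$ of $X$ lie in the unit ball of $\R^d$ and have mean $\bar\x$. The true label $\y_i$ of $\x_i$ is one of the standard basis vectors $\g_1,\dots,\g_C$ of $\R^C$. The algorithm gives each point a probability vector $\tilde\y_i$.

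\textbf{Labeled Data:} The labels of the first $l$ points are observed, and $\tilde\y_i=\y_i$ for them.

\textbf{Unlabeled Data:} For each of the other $u=n-l\ge1$ points, let $\mathcal L_{i,k}$ index its $k\le l$ nearest labeled neighbors. Given a positive similarity function $\mathcal S$, put
\begin{equation}\label{eq:soft}
\tilde\y_i=\sum_{j\in\mathcal L_{i,k}}\omega_{ij}\y_j,\qquad
\omega_{ij}=\frac{\mathcal S(\x_i,\x_j)}{\sum_{j'\in\mathcal L_{i,k}}\mathcal S(\x_i,\x_{j'})},
\end{equation}
and $\omega_{ij}=0$ for $j\notin\mathcal L_{i,k}$. The winner-take-all (WTA) variant rounds $\tilde\y_i$ to its most probable class.

Let $Y_n$ and $Y_p$ have rows $\y_i^\top$ and $\tilde\y_i^\top$, respectively. The algorithm returns a maximizer $V^\dagger$ of $f_X(\cdot,Y_p)$. It is compared with a maximizer $V^*$ of $f_X(\cdot,Y_n)$.

\subsection{Kernelized Version}
The kernelized algorithm solves the same problem in the span of the feature vectors $\phi(\x_1),\dots,\phi(\x_n)$. This span is a finite-dimensional Euclidean space. Hence Theorem \ref{thm:main} below applies without change to every kernel with $K(\x,\x)\le1$, such as the RBF kernel.

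\section{Bounds on the Performance of the SSRL-PL Algorithm}
We study the two losses
\[
\Delta=\sqrt{f_X(V^*,Y_n)}-\sqrt{f_X(V^\dagger,Y_n)},\qquad
\Gamma=f_X(V^*,Y_n)-f_X(V^\dagger,Y_n).
\]
The quality of the labels is measured by the average probability placed on wrong classes,
\[
\eps=\frac1n\sum_{i=1}^n\eps_i,\qquad \eps_i=1-\y_i^\top\tilde\y_i .
\]
For WTA labels $\eps=\frac un P_e^{\rm WTA}$, where $P_e^{\rm WTA}$ is the fraction of unlabeled points that are misclassified. With $c_n=n/(n-1)$, Theorem 3 of \cite{bg} states that, for WTA labels,
\begin{equation}\label{eq:old}
\Delta\le\frac{2(2+\sqrt2)u}{n-1}P_e^{\rm WTA}=c_n\cdot2(2+\sqrt2)\,\eps .
\end{equation}

\subsection{The Worst Case}
Define the cross-covariance matrices
\begin{equation}\label{eq:AB}
A=\frac1n\sum_i(\x_i-\bar\x)\y_i^\top,\qquad
B=\frac1n\sum_i(\x_i-\bar\x)\tilde\y_i^\top,\qquad E=A-B .
\end{equation}
Then $f_X(V,Y_n)=c_n^2\|V^\top A\|_F^2$ and $f_X(V,Y_p)=c_n^2\|V^\top B\|_F^2$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $BB^\top$. The \emph{relative gap} is
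\[
\gamma=1-\lambda_{p+1}/\lambda_p,\qquad\text{with }\gamma=1\text{ if }\lambda_{p+1}=0 .
\]
It does not depend on the unknown labels. Since $B\mathbf 1=0$, the rank of $B$ is at most $C-1$, so $\gamma=1$ whenever $p\ge C-1$.

The first lemma is a statement about arbitrary matrices.

\begin{lemma}\label{lm:pert}
Suppose $A,B\in\R^{d\times C}$, $E=A-B$, and $\gamma$ is defined from $B$ as above. Let $Q$ maximize $\|QB\|_F$ among orthogonal projections of rank $p$, and let $P$ be any orthogonal projection of rank $p$. With $R=\min\{\|E\|_*,\sqrt2\|E\|_F\}$,
\[
\|PA\|_F-\|QA\|_F\le R,\qquad \gamma\big(\|PA\|_F^2-\|QA\|_F^2\big)\le R^2 .
\]
\end{lemma}

The triangle inequality, as used in \cite{bg}, gives $2\|E\|_F$ in the first bound. The nuclear norm suits label errors, because each wrong label adds a matrix of rank one to $E$. It is not enough by itself when $\eps$ is large. The second lemma shows that if $\|E\|_*$ is too large, then the data carry little HSIC that could be lost. Define
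\[
\psi(\eps)=\begin{cases}2\sqrt2\,\eps(1-\eps),&0\le\eps\le1/2,\\[2pt] 1/\sqrt2,&1/2\le\eps\le1.\end{cases}
\]

\begin{lemma}\label{lm:geom}
For points in the unit ball and arbitrary probability vectors $\tilde\y_i$, the matrices in (\ref{eq:AB}) satisfy $\min\{\|E\|_*,\|A\|_F\}\le\psi(\eps)$.
\end{lemma}

Together, the two lemmas give the main result.

\begin{theorem}\label{thm:main}
Suppose $\x_1,\dots,\x_n$ lie in the unit ball of $\R^d$ and the rows of $Y_p$ are arbitrary probability vectors. Then every maximizer $V^\dagger$ satisfies
\[
\Delta\le c_n\,\psi(\eps)\qquad\text{and}\qquad \gamma\,\Gamma\le c_n^2\,\psi(\eps)^2 .
\]
In particular, $\Gamma\le c_n^2\psi(\eps)^2$ whenever $p\ge C-1$.
\end{theorem}

For WTA labels with $\eps\le1/2$, the first bound reads
\[
\Delta\le\frac{2\sqrt2\,u}{n-1}\,P_e^{\rm WTA}\Big(1-\frac un P_e^{\rm WTA}\Big),
\]
which is (\ref{eq:old}) divided by $(1+\sqrt2)/(1-\eps)$. For random data, the concavity of $\psi$ gives $\Ex\Delta\le c_n\psi(\Ex\eps)$, so the error may also be read as a probability. Table \ref{tbl} compares the bounds. Note that (\ref{eq:old}) exceeds the largest possible value of $\Delta$ once $\eps\ge0.104$.

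\begin{table}[h]
\centering
\caption{Values of the bounds, without the factors $c_n$.}\label{tbl}
\begin{tabular}{lccccc}
\toprule
$\eps$&0.01&0.05&0.1&0.2&0.3\\
\midrule
$\Delta$, bound of \cite{bg}&0.068&0.341&0.683&1.366&2.049\\
$\Delta$, Theorem \ref{thm:main}&0.028&0.134&0.255&0.453&0.594\\
$\Gamma$ for $p\ge C-1$, Theorem \ref{thm:main}&0.0008&0.018&0.065&0.205&0.353\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tightness}
Both bounds are tight for the labels that SSRL-PL actually produces. The simplest extremal example relies on a tie between maximizers. We therefore also give examples with iid data in which the learned subspace is unique.

\begin{theorem}\label{thm:sharp}
Fix $k$, $p$, $C$ and $\mathcal S$, and assign labels by (\ref{eq:soft}), with or without WTA rounding.
\begin{enumerate}
\item[(a)] For all $d>p$, $l\ge k$, $u\ge1$ and integers $0\le m\le\min\{u,n/2\}$, there are a dataset with $\eps=m/n$ and a maximizer $V^\dagger$ for which both bounds of Theorem \ref{thm:main} are equalities.
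\item[(b)] Suppose $p\le C-1$ and $0<\eps_0\le1/2$. There is a sequence of sample sizes and of distributions on unit balls of growing dimension such that, under iid sampling, $\lambda_p>\lambda_{p+1}$ with probability tending to one, and
\[
\eps\to\eps_0,\qquad\gamma\to1,\qquad\Delta\to\psi(\eps_0),\qquad\Gamma\to\psi(\eps_0)^2\qquad\text{in probability.}
\]
\item[(c)] Suppose $p\le C-2$ and $0<\gamma_0<1$. There is a sequence of the same kind along which $\eps\to0$, $\gamma\to\gamma_0$ and $\gamma\Gamma/\psi(\eps)^2\to1$ in probability.
\end{enumerate}
\end{theorem}

Thus $c_n\psi(m/n)$ is exactly the largest value of $\Delta$ that $m\le n/2$ wrong labels can cause, for every $C$, $p$ and $d$. By part (c), the factor $1/\gamma$ in the bound on $\Gamma$ cannot be reduced at any value of the gap.

\subsection{Removing the Bayes Error}
When the classes overlap, the expectation of $P_e^{\rm WTA}$ is at least the Bayes error. If $u/n$ stays bounded away from zero, (\ref{eq:old}) then does not vanish, however many labels are available. The examples in Theorem \ref{thm:sharp}(b) let the dimension grow. In a fixed dimension, the errors of the probabilistic labels cancel.

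\begin{theorem}\label{thm:stat}
Suppose the pairs $(\x_i,\y_i)$ are iid, $\x_1$ has a density on the unit ball of $\R^d$, and labels are assigned by (\ref{eq:soft}) without rounding. Let $\eta(\x)=\Ex[\y_1\mid\x_1=\x]$ and $b^2=\Ex\max_{j\in\mathcal L_{n,k}}\|\eta(\x_n)-\eta(\x_j)\|^2$. Then
\[
\Ex\max\{\Delta^2,\gamma\Gamma\}\le\frac{8u^2}{(n-1)^2}\Big(b^2+\frac2u+\frac{3^dk}{l}\Big).
\]
If $\eta$ is $L$-Lipschitz, then $b\le4L(k/l)^{1/d}$. For arbitrary $\eta$ and fixed $k$, the right-hand side tends to zero as $l\to\infty$, uniformly in $u$.
\end{theorem}

For $k=1$ rounding has no effect. The theorem therefore covers the 1-NN rule, for which the appendix of \cite{bg} gives a bound of the order of the Bayes error.

\section{Conclusion}
We found the exact worst-case loss of SSRL-PL as a function of the label error, together with a quadratic bound on the lost HSIC whose constant is optimal. The upper bounds hold for any way of assigning probability vectors, so they apply to other imputation rules as well. We do not claim that the rate in Theorem \ref{thm:stat} is optimal. As in \cite{bg}, the results compare the algorithm with the fully supervised projection. Whether it beats the projection learned from the labeled points alone is a separate question.

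\appendix
\section{Proofs}

We first treat $2\times2$ matrices, using the classical splitting of a planar linear map into its conformal and anticonformal parts.

\begin{lemma}\label{lm:two}
Let $M$ be a real $2\times2$ matrix with largest singular value $\sigma$, and let $a$ be the length of its first row. Suppose $s\ge|t|$ and $\|M-\mathrm{diag}(s,t)\|_*\le\delta$. Then $\sigma-a\le\delta$. If $s>|t|$, then also $\sigma^2-a^2\le\delta^2s^2/(s^2-t^2)$.
\end{lemma}

\begin{proof}
Associate with $M=(m_{ij})$ the complex numbers
\[
z=\tfrac12\big(m_{11}+m_{22}+\mathrm i(m_{12}-m_{21})\big),\qquad
w=\tfrac12\big(m_{11}-m_{22}+\mathrm i(m_{12}+m_{21})\big).
\]
We have $2(|z|^2+|w|^2)=\|M\|_F^2$ and $|z|^2-|w|^2=\det M$. So the singular values of $M$ are $|z|+|w|$ and $\big||z|-|w|\big|$, and
\[
\sigma=|z|+|w|,\qquad a=|z+w|,\qquad\|M\|_*=2\max\{|z|,|w|\}.
\]
The correspondence is linear, and it sends $\mathrm{diag}(s,t)$ to $z_0=(s+t)/2\ge0$ and $w_0=(s-t)/2\ge0$. The hypothesis therefore says that $|z-z_0|\le\delta/2$ and $|w-w_0|\le\delta/2$.

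If $\operatorname{Re}z<0$, then $|z|\le|z-z_0|\le\delta/2$, and $\sigma-a\le2|z|\le\delta$. The case $\operatorname{Re}w<0$ is symmetric. In the remaining case,
\[
\sigma\le\operatorname{Re}(z+w)+|\operatorname{Im}z|+|\operatorname{Im}w|\le a+\delta .
\]

Now let $s>|t|$ and put $\kappa=\sqrt{w_0/z_0}$, so that $\kappa z_0=w_0/\kappa$. Since $2|z||w|\le\kappa^2|z|^2+|w|^2/\kappa^2$,
\begin{align*}
\sigma^2-a^2&=2|z||w|-2\operatorname{Re}(z\bar w)\le|\kappa z-w/\kappa|^2
=|\kappa(z-z_0)-(w-w_0)/\kappa|^2\\
&\le\frac{\delta^2}{4}\Big(\kappa+\frac1\kappa\Big)^2=\delta^2\frac{(z_0+w_0)^2}{4z_0w_0}=\frac{\delta^2s^2}{s^2-t^2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:pert}]
By Ky Fan's principle, for unit vectors $q$ in the range of $Q$ and $q'$ in its kernel,
\begin{equation}\label{eq:kf}
q^\top BB^\top q'=0,\qquad\|B^\top q\|^2\ge\lambda_p,\qquad\|B^\top q'\|^2\le\lambda_{p+1}.
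\end{equation}
Take principal vectors of the two ranges \cite{bjorck}. These are orthonormal bases $v_1,\dots,v_p$ of the range of $P$ and $q_1,\dots,q_p$ of the range of $Q$ with $v_i^\top q_j=0$ for $i\ne j$. The spaces $\mathrm{span}(v_i,q_i)$ are mutually orthogonal. Let $\Pi_i$ be the orthogonal projections onto them, and put $\delta_i=\|\Pi_iE\|_*$. We claim that
\begin{equation}\label{eq:plane}
\|A^\top v_i\|\le\|A^\top q_i\|+\delta_i,\qquad
\gamma\big(\|A^\top v_i\|^2-\|A^\top q_i\|^2\big)\le\delta_i^2 .
\end{equation}

Fix $i$ and write $v=v_i$, $q=q_i$. The claim is trivial if $v=\pm q$. Otherwise, complete $q$ to an orthonormal basis $q,q'$ of $\mathrm{span}(v,q)$. Since $Qv$ is a multiple of $q$, we have $Qq'=0$. Write $B^\top q=sr$ with $s\ge0$ and $r$ a unit vector. As $C\ge2$, there is a unit vector $r'\perp r$ with $A^\top v\in\mathrm{span}(r,r')$. For a $d\times C$ matrix $Z$, let $\hat Z=[q\ q']^\top Z[r\ r']$.

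If $s>0$, the first relation in (\ref{eq:kf}) gives $q'^\top Br=0$. If $s=0$, the other two give $B^\top q'=0$. In both cases
\[
\hat B=\mathrm{diag}(s,t),\qquad t^2\le\lambda_{p+1}\le\lambda_p\le s^2 .
\]
Moreover, $\|\hat A-\hat B\|_*\le\delta_i$, and the first row of $\hat A$ has length at most $\|A^\top q\|$. By the choice of $r'$, the largest singular value of $\hat A$ is at least $\|A^\top v\|$. Lemma \ref{lm:two} now gives the first inequality in (\ref{eq:plane}). If $s>|t|$ it also gives the second, because $1-t^2/s^2\ge\gamma$. If $s=|t|>0$, then $\gamma=0$. If $s=t=0$, then $\|A^\top v\|\le\|\hat A\|_*\le\delta_i$. This proves (\ref{eq:plane}).

Next we show that $\sum_i\delta_i^2\le R^2$. Each $\Pi_iE$ has rank at most two, so $\sum_i\delta_i^2\le2\sum_i\|\Pi_iE\|_F^2\le2\|E\|_F^2$. If $E=\sum_j\sigma_ja_jb_j^\top$ is a singular value decomposition, then $\delta_i\le\sum_j\sigma_j\|\Pi_ia_j\|$, and Minkowski's inequality gives
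\[
\Big(\sum_i\delta_i^2\Big)^{1/2}\le\sum_j\sigma_j\Big(\sum_i\|\Pi_ia_j\|^2\Big)^{1/2}\le\|E\|_* .
\]

Finally, $\|PA\|_F^2=\sum_i\|A^\top v_i\|^2$ and $\|QA\|_F^2=\sum_i\|A^\top q_i\|^2$. The first bound of the lemma follows from (\ref{eq:plane}) by the triangle inequality in $\R^p$, and the second by summation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:geom}]
Put $\rho_i=\|\x_i-\bar\x\|$, $T=\frac1n\sum_i\eps_i\rho_i$ and $D=\frac1n\sum_i\rho_i$. Since the points lie in the unit ball,
\begin{equation}\label{eq:var}
\rho_i\le1+\|\bar\x\|,\qquad\frac1n\sum_i\rho_i^2\le1-\|\bar\x\|^2 .
\end{equation}
The vector $\y_i-\tilde\y_i$ has one entry equal to $\eps_i$, and its other entries are nonpositive with sum $-\eps_i$. Its length is thus at most $\sqrt2\eps_i$, and
\begin{equation}\label{eq:T}
\|E\|_*\le\sqrt2\,T .
\end{equation}
The columns of $A$ add up to zero, and their lengths add up to at most $D$. So each column has length at most $D/2$, and $\|A\|_F^2\le D\cdot D/2$. That is,
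\begin{equation}\label{eq:D}
\|A\|_F\le D/\sqrt2 .
\end{equation}
As $D\le1$ by (\ref{eq:var}), this settles the case $\eps\ge1/2$. The case $\eps=0$ follows from (\ref{eq:T}).

Let $0<\eps<1/2$. Define $t_1=T/\eps$ and $t_0=(D-T)/(1-\eps)$. These are the averages of the $\rho_i$ with weights $\eps_i$ and $1-\eps_i$. Write
\[
t_1=2(1-\eps)+\alpha,\qquad t_0=2\eps+\beta .
\]
If $\alpha\le0$, then (\ref{eq:T}) gives $\|E\|_*\le\psi(\eps)$. Suppose $\alpha>0$. Then $\|\bar\x\|\ge t_1-1>0$ by (\ref{eq:var}). Jensen's inequality and (\ref{eq:var}) give
\[
\eps t_1^2+(1-\eps)t_0^2\le\frac1n\sum_i\rho_i^2\le1-(t_1-1)^2 .
\]
When this is expanded in $\alpha$ and $\beta$, the constant terms cancel and we are left with
\[
(2-4\eps^2)\alpha+4\eps(1-\eps)\beta+(1+\eps)\alpha^2+(1-\eps)\beta^2\le0 .
\]
Since $D-4\eps(1-\eps)=\eps\alpha+(1-\eps)\beta$, it follows that
\[
4\eps\big(D-4\eps(1-\eps)\big)=4\eps^2\alpha+4\eps(1-\eps)\beta\le-(2-8\eps^2)\alpha\le0 .
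\]
So $D\le4\eps(1-\eps)$, and (\ref{eq:D}) gives $\|A\|_F\le\psi(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lm:pert} with $P=V^*V^{*\top}$ and $Q=V^\dagger V^{\dagger\top}$ gives
\begin{equation}\label{eq:both}
\max\{\Delta^2,\gamma\Gamma\}\le c_n^2\min\{\|E\|_*^2,\,2\|E\|_F^2\}.
\end{equation}
Both $\Delta^2$ and $\gamma\Gamma$ are also at most $f_X(V^*,Y_n)\le c_n^2\|A\|_F^2$. Now apply Lemma \ref{lm:geom}.
\end{proof}

For the lower bounds we show that the nearest neighbor rule can imitate a prescribed pattern of errors. By a \emph{model} we mean a finitely supported random triple $(\x,\y,\tilde\y)$, where $\x$ lies in the unit ball of $\R^{p+1}$, both labels are basis vectors, and $\tilde\y$ is a function of $\x$. Put $A_\circ=\mathrm{Cov}(\x,\y)$, $B_\circ=\mathrm{Cov}(\x,\tilde\y)$ and $\eps_\circ=\Pr(\y\ne\tilde\y)$. We require the $p$th eigenvalue of $B_\circ B_\circ^\top$ to exceed the next one. Let $\gamma_\circ,\Delta_\circ,\Gamma_\circ$ be computed from $A_\circ,B_\circ$ as $\gamma,\Delta,\Gamma$ are from $A,B$, with $c_n$ replaced by $1$.

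\begin{lemma}\label{lm:real}
For every model there is a sequence of distributions and sample sizes such that, under iid sampling and with the labels of Theorem \ref{thm:sharp}, $\Pr(\lambda_p>\lambda_{p+1})\to1$ and $(\eps,\gamma,\Delta,\Gamma)\to(\eps_\circ,\gamma_\circ,\Delta_\circ,\Gamma_\circ)$ in probability.
\end{lemma}

\begin{proof}
For an integer $\nu\to\infty$, let $\theta=1/\nu$, $l=\nu^2$, $n=\nu^3$ and $N=\nu^7$. To generate a point in $\R^{p+1}\times\R^N$, first draw $(\x,\y,\tilde\y)$ from the model. With probability $\theta$, output the \emph{center} $((1-\theta)\x,0)$ with true label $\tilde\y$. Otherwise output $((1-\theta)\x,\theta\mathbf h)$ with true label $\y$, where $\mathbf h$ is a uniformly random standard basis vector of $\R^N$. All these points lie in the unit ball.

With probability tending to one, the vectors $\mathbf h$ in the sample are distinct, since $n^2/N\to0$. With probability tending to one, every possible center also occurs at least $k$ times among the labeled points, since $l\theta\to\infty$. Suppose both events hold. A point that is not a center is at distance $\theta$ from its own center, farther from the other centers, and at distance at least $\sqrt2\theta$ from the remaining points. So the $k$ nearest labeled neighbors of every unlabeled point are copies of its own center, and the point receives exactly the label $\tilde\y$ of its triple.

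Each sample point is within $2\theta$ of $(\x,0)$. Its true label can differ from $\y$ only if it is a center, and its assigned label can differ from $\tilde\y$ only if it is labeled. Both kinds of points form a vanishing fraction of the sample. By the law of large numbers, $\eps\to\eps_\circ$, $\|A-A_\circ\|_F\to0$ and $\|B-B_\circ\|_F\to0$ in probability, where $A_\circ$ and $B_\circ$ are padded with zero rows. The singular values converge by Weyl's inequality. Because $B_\circ$ has a gap, the Davis--Kahan theorem \cite{dk} shows that the leading rank-$p$ projection of $BB^\top$ converges in Frobenius norm to that of $B_\circ B_\circ^\top$. Neither estimate depends on the dimension, and the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\e_0,\e_1,\dots,\e_p$ be orthonormal vectors in the data space.

(a) Place $m$ unlabeled points of class $2$ at $\e_0$. Place all other points at $-\e_0$ and give them class $1$. Every assigned label is $\g_1$, so $\eps=m/n$, $B=0$ and $\gamma=1$. Also
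\begin{equation}\label{eq:ext}
A=2\eps(1-\eps)\,\e_0(\g_2-\g_1)^\top,\qquad\|A\|_F=\psi(\eps).
\end{equation}
The maximizer $V^\dagger=[\e_1\cdots\e_p]$ has $V^{\dagger\top}A=0$, while $\|V^{*\top}A\|_F=\|A\|_F$. Both bounds are equalities.

(b) Let $0<\tau<1$, and let $\xi\in\{-1,1\}$ have $\Pr(\xi=1)=\eps_0$. Independently of $\xi$, let $\tilde\y=\g_1$ with probability $1-\tau$, and $\tilde\y=\g_c$ with probability $\tau/p$ for each $c=2,\dots,p+1$. Set
\[
\x=(1-\tau)\xi\e_0+\tau\sum_{j=1}^p(\g_{j+1}^\top\tilde\y)\,\e_j .
\]
Let $\y=\g_2$ if $\xi=1$ and $\tilde\y=\g_1$, and let $\y=\tilde\y$ otherwise. Then $\x$ determines $\tilde\y$, and $\eps_\circ=(1-\tau)\eps_0$.

By independence, $\e_0^\top B_\circ=0$. The indicators of the assigned classes $2,\dots,p+1$ have a nonsingular covariance matrix, so $B_\circ$ has rank $p$. Hence this is a model, with $\gamma_\circ=1$ and leading subspace $\mathrm{span}(\e_1,\dots,\e_p)$. As $\tau\to0$, $A_\circ$ tends to the matrix (\ref{eq:ext}) with $\eps=\eps_0$. So $\Delta_\circ\to\psi(\eps_0)$ and $\Gamma_\circ\to\psi(\eps_0)^2$. Apply Lemma \ref{lm:real} and take a diagonal sequence.

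(c) We use only the first $J=p+2$ classes and identify their label space with $\R^J$. Choose an orthonormal basis $r_0,\dots,r_p$ of $\mathbf 1^\perp\subset\R^J$ with $r_1=(\g_2-\g_1)/\sqrt2$. For $0<\tau<1/2$ and $0<\zeta\le\tau/(2J)$, put
\[
M=\sqrt{1-\gamma_0}\,\e_0r_0^\top+\sum_{j=1}^p\e_jr_j^\top,\qquad
M'=\tau M-2J\zeta(1-\tau)\,\e_0(\g_1-\mathbf 1/J)^\top .
\]
With probability $1-\zeta$, let $\y=\tilde\y$ be uniform on the $J$ classes and let $\x=-(1-2\tau)\e_0+M'\y$. With probability $\zeta$, let $(\x,\y,\tilde\y)=(\e_0,\g_2,\g_1)$. Then $\|\x\|\le1$ and $\eps_\circ=\zeta$. The columns of $M$ are distinct, so for small $\zeta$ the $J+1$ values of $\x$ are distinct and determine $\tilde\y$.

Since $M'\mathbf 1=0$, the law of total covariance gives
\[
B_\circ=\frac{1-\zeta}{J}M'+2\zeta(1-\zeta)(1-\tau)\,\e_0(\g_1-\mathbf 1/J)^\top=sM,\qquad s=\frac{(1-\zeta)\tau}{J}.
\]
Thus $\gamma_\circ=\gamma_0$, and the leading subspace is $\mathrm{span}(\e_1,\dots,\e_p)$. Furthermore,
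\[
A_\circ-B_\circ=\zeta(\e_0-\Ex\x)(\g_2-\g_1)^\top=\delta\,\e_0r_1^\top,\qquad\delta=(1-\tau)\psi(\zeta).
\]
In the basis $\e_1,\e_0$, the restriction of $A_\circ A_\circ^\top$ to their span is
\[
\begin{pmatrix}s^2&s\delta\\ s\delta&(1-\gamma_0)s^2+\delta^2\end{pmatrix}.
\]
Its larger eigenvalue is $s^2+\mu$, where $\mu>0$ solves $\mu(\mu+\gamma_0s^2-\delta^2)=s^2\delta^2$. Replacing $\e_1$ by the corresponding eigenvector shows that $\Gamma_\circ\ge\mu$. As $\zeta\to0$ with $\tau$ fixed, $\mu\to0$ and hence $\mu/\delta^2\to1/\gamma_0$. Therefore
\[
\liminf_{\zeta\to0}\ \gamma_0\Gamma_\circ/\psi(\zeta)^2\ge(1-\tau)^2 .
\]
Let $\tau\to0$, apply Lemma \ref{lm:real}, and take a diagonal sequence. The matching upper bound is Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Almost surely there are no ties between distances. Call $\x_1,\dots,\x_{l+1}$ the \emph{pool}. For $t\le l+1$, let $\mathcal N_t$ index the $k$ nearest neighbors of $\x_t$ among the other pool points, and let $r_t$ be the distance to the farthest of them. We need two classical facts, Stone's cone bound \cite{stone} and a packing bound (see \cite{biau}):
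\begin{equation}\label{eq:nn}
\#\{t:j\in\mathcal N_t\}\le k(3^d-1)\ \text{ for every }j,\qquad\sum_tr_t^d\le4^dk .
\end{equation}

For the first fact, pick among the indices $t$ with $j\in\mathcal N_t$ the one for which $\x_t$ is farthest from $\x_j$. Any other such point whose direction from $\x_j$ is within $60^\circ$ of that of $\x_t$ is closer to $\x_t$ than $\x_j$ is. There are thus at most $k-1$ of them. Remove them together with $t$, and repeat. The picked unit directions are more than $1$ apart. Balls of radius $1/2$ around them and around the origin have disjoint interiors and lie in a ball of radius $3/2$, so there are at most $3^d-1$ rounds.

For the second fact, the open balls with centers $\x_t$ and radii $r_t/2$ lie in the ball of radius $2$. No point belongs to $k+1$ of them, since otherwise the center with the largest $r_t$ would have $k$ neighbors at distance less than $r_t$. Comparing volumes completes the proof of (\ref{eq:nn}).

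Now write $\mathbf a_i=\x_i-\bar\x$ and $\xi_i=\y_i-\eta(\x_i)$, so that $\|\mathbf a_i\|\le2$. Then
\[
nE=\sum_{i>l}\mathbf a_i\sum_j\omega_{ij}\big(\eta(\x_i)-\eta(\x_j)\big)^\top+\sum_{i>l}\mathbf a_i\xi_i^\top-\sum_{j\le l}\Big(\sum_{i>l}\omega_{ij}\mathbf a_i\Big)\xi_j^\top .
\]
Given $X$, the first sum is fixed, and the $\xi_i$ are independent and centered with $\Ex[\|\xi_i\|^2\mid X]\le1$. Hence
\begin{equation}\label{eq:mse}
\Ex\|nE\|_F^2\le4u^2b^2+4u+4\,\Ex\sum_{j\le l}\Big(\sum_{i>l}\omega_{ij}\Big)^2\le4u^2b^2+8u+4u^2\chi ,
\end{equation}
where $\chi=\Ex\sum_j\omega_{nj}\omega_{l+1,j}$ if $u\ge2$, and $\chi=0$ if $u=1$.

To bound $\chi$ for $u\ge2$, let $\omega^{(0)}$ be the weights (\ref{eq:soft}) of $\x_n$ computed from the whole pool, and let $\omega^{(t)}$ be those computed from the pool without $\x_t$. They agree unless $\x_t$ is one of the $k$ pool points nearest to $\x_n$. By exchangeability of the pool and (\ref{eq:nn}),
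\[
\chi\le\frac1{l+1}\,\Ex\sum_{t=1}^{l+1}\sum_{j\in\mathcal N_t}\omega^{(t)}_j
\le\frac1{l+1}\Big(k+\Ex\sum_j\omega^{(0)}_j\,\#\{t:j\in\mathcal N_t\}\Big)\le\frac{3^dk}{l+1}.
\]
Together with (\ref{eq:both}) and (\ref{eq:mse}), this proves the stated inequality.

It remains to bound $b$. By exchangeability, (\ref{eq:nn}) and $d\ge2$,
\[
(\Ex r_{l+1}^2)^{1/2}\le(\Ex r_{l+1}^d)^{1/d}\le4(k/l)^{1/d},
\]
which gives the Lipschitz case. For a general $\eta$, exchangeability and (\ref{eq:nn}) give $\Ex\sum_{j\in\mathcal N_{l+1}}h(\x_j)\le3^dk\,\Ex h(\x_1)$ for every measurable $h\ge0$. So for any $L$-Lipschitz map $\eta'$ into $\R^C$,
\[
b\le\big(1+\sqrt{3^dk}\big)\big(\Ex\|\eta(\x_1)-\eta'(\x_1)\|^2\big)^{1/2}+4L(k/l)^{1/d}.
\]
Lipschitz maps are dense in $L^2$ of the law of $\x_1$, so $b\to0$ as $l\to\infty$. Finally, $b$ does not depend on $u$, while $u\le n-1$ and $u/(n-1)^2\le1/l$. The convergence is therefore uniform in $u$.
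\end{proof}

\end{document}
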